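\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\cqd}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{prop}{Proposition}
\newtheorem{teor}{Theorem}
\newtheorem{lema}{Lemma}
\numberwithin{equation}{section}
\title{Estimation of the number of states in autoregressive models
with Markov regime, without stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We estimate the number of hidden states of a linear Gaussian autoregression
with Markov regime by penalized likelihood, with no stability condition and no
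bound on the number of states. For positive transition matrices we prove that
BIC is strongly consistent in the stable, unit root, critical and explosive
cases. Superfluous states raise the maximized log-likelihood by at most
$(\kappa+o(1))\log N$, where $\kappa=0,\,0,\,1/2,\,1$ in these four cases. The
constant is exact whenever some slope belongs to only one regime. In the last
two cases every penalty of order $o(\log N)$ overestimates infinitely often.

\noindent\textbf{Keywords:} Markov switching, order estimation, BIC, minimal
penalty, explosive autoregression.
\end{abstract}

\section{Introduction}
The subject of this paper is the choice of the number of regimes of a
switching autoregression that need not be stationary. We have three aims:
\begin{itemize}
\item To bound the maximized likelihood almost surely and uniformly in the
number of states, whatever the true slopes are.
\item To deduce that BIC, minimized over all numbers of states, is strongly
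consistent.
\item To find the minimal penalty on the scale $\log N$.
\end{itemize}

The linear autoregressive model with Markov regime (AR-MR) is
\begin{equation}\label{model}
Y_t=\alpha_{X_t}+\beta_{X_t}Y_{t-1}+\sigma\varepsilon_t ,
\end{equation}
where $\{X_t\}$ is an unobserved Markov chain on $\{1,\dots,m\}$ with
transition matrix $A=(a_{ij})$, and the $\varepsilon_t$ are independent
standard normal variables, independent of the chain. Zero slopes give a hidden
Markov model (HMM). Unit slopes give a random walk with switching drift, the
trend in Hamilton's model \cite{Ham}.

A star marks the true parameter, $m_0$ is the true number of states, and $\mu$
is the invariant law of $A^*$. With $\gamma=\sum_i\mu_i\log|\beta_i^*|\in
[-\infty,\infty)$ there are four cases, and we attach a constant $\kappa$ to
each:
\begin{center}
\begin{tabular}{|l|l|c|}\hline
case & condition & $\kappa$\\ \hline
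stable & $\gamma<0$ & $0$\\
unit root & $|\beta_i^*|=1$ for all $i$ & $0$\\
critical & $\gamma=0$, and $|\beta_i^*|\ne1$ for some $i$ & $1/2$\\
explosive & $\gamma>0$ & $1$\\ \hline
\end{tabular}
\end{center}
Let $L_N(m)$ be the log-likelihood of $N$ observations, maximized over the
expanding sets (\ref{sieve}) of $m$-state parameters. If some slope belongs to
only one true regime, we prove that for every $m>m_0$
\begin{equation}\label{main}
\limsup_{N\to\infty}\frac{L_N(m)-L_N(m_0)}{\log N}=\kappa\qquad\mbox{a.s.}
\end{equation}
The upper bound needs no condition on the slopes, and a version of it that is
uniform in $m$ gives the consistency of BIC. The reason for (\ref{main}) is
that the running maximum of $|Y_t|$ passes through about $N^\kappa$ orders of
magnitude, and each of them gives a superfluous slope a new chance to fit the
noise.

For HMMs with finitely many observed values, strongly consistent estimators go
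back to Finesso \cite{Fin} and Liu and Narayan \cite{LN}. Gassiat and Boucheron
\cite{GB} need no bound on $m$, at the price of a penalty heavier than BIC.
For observed Markov chains, Csisz\'ar and Shields \cite{CS} showed that BIC
itself needs no bound.

For real observations, Gassiat and Keribin \cite{GK} showed that the likelihood
ratio diverges, and Chambaz, Garivier and Gassiat \cite{CGG} carried the method
of \cite{GB} to Gaussian and Poisson HMMs. The works closest to ours are those
of R\'{\i}os and Rodr\'{\i}guez. In \cite{RR05}, our starting point, they give
a strong consistency theorem for (\ref{model}) in the stable case, with
positive transitions, compact regression parameters, $m$ in a bounded set and
an additional integrability hypothesis. In \cite{RR08} they remove the bound on
$m$, using a penalty of order at least $m^3\log N$. That paper allows switching
variances and zero transitions, which we do not treat, but it still assumes
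stability. The BIC theorems of Yonekura, Beskos and Singh \cite{YBS} and of Fuh
and Pang \cite{FP} concern regularly nested ergodic models, which excludes the
choice of the number of states. Mendes \cite{Men} obtains consistency in
probability for penalized least squares in non-identifiable regressions.
Gassiat and van Handel \cite{GvH} found that the minimal penalty for i.i.d.\
location mixtures has order $\log\log N$. Without stability, order selection
has been studied for the lag length of ordinary autoregressions (P\"otscher
\cite{Pot}, Nielsen \cite{Nie}). We know of no earlier result on the number of
regimes in the critical or explosive case.

Several of our tools are borrowed. The Dirichlet mixture is used as in
\cite{LN,GB,RR05}, and the Hellinger inequality is a sequential form of the
argument of Barron and Cover \cite{BC}. The combination of local entropy with
maximal inequalities on dyadic blocks follows \cite{GvH}. Covering numbers of
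polynomial images are studied in \cite{YC,ZK}; we prove the version we need.
The iterated logarithm of the size of the regressors is familiar from
stochastic regression \cite{LW}.

Section 2 contains the assumptions, and Section 3 reduces the likelihood to a
finite set of parameters. Consistency is proved in Section 4 and the lower
bound in Section 5. The proofs of Lemmas \ref{path} and \ref{key} are placed in
Appendices A and B.

\section{Notation and assumptions}
We condition on $Y_0=y_0$ and on $X_0$, to which we give the label $1$. For
$\psi=(A,\alpha,\beta,\sigma)$ let $\rho_t(j)=Y_t-\alpha_j-\beta_jY_{t-1}$ be
the residual of state $j$, and let $\varphi_\sigma$ be the centred normal
density with variance $\sigma^2$. As in Douc, Moulines and Ryd\'en \cite{DMR},
we use the log-likelihood with a fixed initial state $x_0=1$,
\begin{equation}\label{lik}
l_N(\psi)=\log\sum_{x_{1:N}}\prod_{t=1}^N a_{x_{t-1}x_t}\,
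\varphi_\sigma(\rho_t(x_t)),\qquad l_N^*=l_N(\psi^*).
\end{equation}
The following two conditions are assumed throughout.
\begin{enumerate}
\item[(A1)] $\delta:=\min_{i,j}a_{ij}^*>0$, and $\sigma^*>0$.
\item[(A2)] The pairs $(\alpha_i^*,\beta_i^*)$, $1\le i\le m_0$, are distinct.
\end{enumerate}
For $N\ge3$ put $L_N(m)=\max_{\psi\in\Psi_{m,N}}l_N(\psi)$, where
\begin{equation}\label{sieve}
\Psi_{m,N}=\Big\{\psi:\ a_{ij}\ge\frac1{m\log N},\ \
|\alpha_j|,|\beta_j|\le\log N,\ \ \frac1{\log N}\le\sigma\le\log N\Big\}.
\end{equation}
These sets use no knowledge of $\psi^*$. For large $N$ they contain any given
compact set of parameters with positive transitions and positive variance. A
state can be split into copies that share its incoming probabilities equally,
so $L_N(m)\ge l_N^*$ for each $m\ge m_0$ and all large $N$.

\medskip\noindent{\bf Conventions.} The letter $n$ denotes a large power of 2,
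and
$$n/2\le N\le n,\qquad \ell=\log n,\qquad\Lambda=m\ell,\qquad
\bar L_N(m)=\max_{\Psi_{m,n}}l_N\ \ge L_N(m).$$
{\it Eventually} means almost surely, for all large $n$, simultaneously for all
these $N$ and all $m$ in the stated range. The positive constants $c,C$ depend
only on $\psi^*$ and $y_0$, and may change from line to line. The constant
$c_0>0$ is so small that, for $m\le n^{c_0}$ and $n$ large, each of the
finitely many fixed powers $\Lambda^C$ met below is at most $n^{1/10}$. Their
exponents do not depend on $c_0$. We write $\cB$ for the set of true slopes and
$\bar\beta$ for the point of $\cB$ nearest to $\beta$ (the smaller one in case
of a tie). Finally, $\cF_t=\sigma(Y_{0:t})$, $p_t^*$ is the true density of
$Y_t$ given $\cF_{t-1}$, and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

The following known results will be used.

\begin{prop}\label{known}\mbox{}
\begin{enumerate}
\item[i)] (Ville.) A nonnegative supermartingale started at $1$ ever reaches
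$e^x$ with probability at most $e^{-x}$.
\item[ii)] (\cite{LN,GB}.) Let $K_m$ be the law of a chain started at $1$ whose
transition matrix has independent Dirichlet$(1/2,\dots,1/2)$ rows. For every
stochastic matrix and every path,
$$\prod_{t=1}^Na_{x_{t-1}x_t}\le K_m(x_{1:N})
\Big(\prod_{t=0}^{N-1}\frac{t+m/2}{t+1/2}\Big)^m .$$
\item[iii)] (Birkhoff \cite{Bir}.) A matrix with entries in $[1/\Lambda,1]$
contracts the projective distance $\max_{i,j}\log(v_iv'_j/v_jv'_i)$ between
positive vectors by a factor at most $1-1/\Lambda$.
\item[iv)] (Warren \cite{War}.) If $S\ge d$, then $S$ real polynomials of
degree at most $D$ on $\mathbb R^d$ realize at most $(4eDS/d)^d$ sign vectors
in $\{-1,1\}^S$.
\item[v)] (Bernstein, Markov; see \cite{DL}.) Let $0<a\le1$. A function that is
holomorphic and bounded by $H$ on $\{|\Re z|<2,\ |\Im z|<a\}$, and real on the
real axis, is within $2Ha^{-1}(1+a)^{-D}$ on $[-1,1]$ of a real polynomial of
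degree at most $D$. On any interval $I$, a polynomial $P$ of degree at most $D$
satisfies $\sup_I|P'|\le2D^2|I|^{-1}\sup_I|P|$.
\end{enumerate}
\end{prop}

A {\it predictor} is a sequence $q=(q_t)_{t\le n}$ of positive functions
$q_t(y)$, each determined by $Y_{0:t-1}$, with $\int q_t\le1+1/n$. Put
$$Z_N(q)=\sum_{t\le N}\log\frac{q_t(Y_t)}{p_t^*(Y_t)},\qquad
H_N(q)=\sum_{t\le N}h^2(q_t,p_t^*).$$
Since $\exp(Z_t(q)-t/n)$ is a supermartingale,
\begin{equation}\label{ville}
\PP\big(\max\nolimits_{t\le n}Z_t(q)\ge x\big)\le e^{1-x}.
\end{equation}
So is $\exp\{(Z_t(q)+H_t(q)-t/n)/2\}$, because
$\int\sqrt{q_tp_t^*}\le1+1/(2n)-h^2(q_t,p_t^*)/2$. Now
$n^{Cm^2}e^{-\Lambda^2/2}$ is summable over $m$ and large $n$. Hence, given for
each $(n,m)$ a deterministic family of at most $n^{Cm^2}$ predictors,
eventually all its members satisfy
\begin{equation}\label{hell}
Z_N(q)+H_N(q)\le\Lambda^2 .
\end{equation}

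The first lemma describes the trajectory. Let $M_N=1+\max_{t<N}|Y_t|$ and
$s_N=\lceil\log M_N\rceil$.

\begin{lema}\label{path}
Eventually the following hold.
\begin{enumerate}
\item[a)] $|\varepsilon_t|\le\ell$ for $t\le n$, and
$1\le s_N\le n^\kappa\ell^3$.
\item[b)] If $\kappa>0$, then $s_N\ge n^\kappa\ell^{-4}$. Moreover, for each
integer $x\in[\ell,n^2]$, at most $x^{1/\kappa}\ell^3$ times $t<N$ satisfy
$\log(1+|Y_t|)\ge s_N-x$.
\item[c)] In the unit root case $M_N\ge\sqrt n/\ell^2$, and the points
$Y_0,\dots,Y_{N-1}$ lie in an interval $I_N\subset[-M_N,M_N]$ of length at
least $M_N/2$ with the following property. Every subinterval of length
$\vartheta M_N$, $\vartheta\ge n^{-1/5}$, contains at least
$\vartheta^2n\ell^{-10}$ of them.
\end{enumerate}
\end{lema}

By a), for $t\le n$ and $\psi\in\Psi_{m,n}$,
\begin{gather}
p_t^*(Y_t)\ge e^{-\ell^2},\qquad 1+|Y_t|\le C\ell\,(1+|Y_{t-1}|),\label{step}\\
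\dist(\beta_j,\cB)\,|Y_{t-1}|\le|\rho_t(j)|+C\ell.\label{res}
\end{gather}

\section{The likelihood for given $m$}
\subsection{Discretization}
The observations can be exponentially large, so an evenly spaced grid of slopes
would be too costly. We use a grid that is geometric around $\cB$. Put
$$\lambda_s(\beta)=e^{-s}+\dist(\beta,\cB).$$
Two parameters $\psi,\psi'$ are in the same {\it $(s,\zeta)$-cell} if two
conditions hold. First, for each $j$, $\bar\beta_j=\bar\beta_j'$ and the two
slopes lie on the same side of this point. Second, each of the numbers
$\log a_{ij}$, $\alpha_j$, $\log\lambda_s(\beta_j)$, $\log\sigma$ lies in the
same interval $[k\zeta/2,(k+1)\zeta/2)$, $k\in\mathbb Z$, as its counterpart.
For $\zeta\le1$ this gives $|\beta_j-\beta_j'|\le\zeta\lambda_s(\beta_j)$.

Let $\cN\subset\Psi_{m,n}$ contain one point of each nonempty
$(n^2,n^{-4})$-cell, with $\psi^*\in\cN$ if $m=m_0$. The coordinates
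$(\alpha,\beta,\sigma)$ account for at most $n^{11m+5}$ cells, and
$|\cN|\le n^{Cm^2}$ for $m\le n$. Set
$k_N(m)=\frac{m^2}2\log(1+2N/m)+2m^2$.

\begin{lema}\label{net}
There are deterministic families $\cQ$ of at most $n^{11m+5}$ predictors, in
which each $q_t$ is a mixture of $m$ normal densities with a common variance,
such that eventually, for all $m\ge1$,
\begin{align}
e^{\bar L_N(m)}&\le e^{l_N^*}+2\max_{\psi\in\cN}e^{l_N(\psi)},\label{net1}\\
e^{\bar L_N(m)-l_N^*}&\le e^{-n}+2e^{k_N(m)}\max_{q\in\cQ}e^{Z_N(q)},
\label{net2}\\
\bar L_N(m)-l_N^*&\le k_N(m)+18\,m\log N.\label{net3}
\end{align}
\end{lema}

\pf In (\ref{lik}), the paths with some $|\rho_t(x_t)|>n$ contribute at most
$\ell^ne^{-n^2/(2\ell^2)}\le e^{l_N^*-n}$, by (\ref{step}). Along any other
path, (\ref{res}) shows that a move within the cell of $\psi$ changes each
residual by at most $3n^{-3}$. It therefore changes the logarithm of each
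factor by at most $C\ell^2n^{-2}$. This proves (\ref{net1}).

For (\ref{net2}), move only $(\alpha,\beta,\sigma)$, to a fixed point of its
cell, and apply Proposition \ref{known}-(ii) to each path. The family $\cQ$
consists of the predictive densities of the resulting models, whose regimes
have law $K_m$. The constant is at most $e^{k_N(m)}$ because
$$\sum_{t=0}^{N-1}\log\frac{t+m/2}{t+1/2}
\le\log m+\int_0^N\log\Big(1+\frac m{2t}\Big)dt
\le\log m+\frac m2+\frac m2\log\Big(1+\frac{2N}m\Big).$$
Finally, (\ref{ville}) with $x=(12m+5)\ell$ and the Borel--Cantelli lemma give
(\ref{net3}).\cqd

\subsection{Localization}
\begin{lema}\label{match}
Let $P_k$ be mixtures of $m_0$ normal laws with variance $\sigma^{*2}$, weights
at least $\delta$, and means at least $c>0$ apart. Let $Q_k$ be mixtures of
$m\le m_0$ normal laws with a common variance $\sigma_k^2$. If
$h(P_k,Q_k)\to0$, then $m=m_0$, $\sigma_k\to\sigma^*$, and the means of $P_k$
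and $Q_k$ can be paired so that their differences tend to $0$.
\end{lema}

\pf Translate both laws so that the $i$th mean of $P_k$ is $0$. From any
subsequence extract one along which the weights, the means and $\sigma_k$
converge, possibly to infinite limits. The two vague limits coincide. That of
$P_k$ is a finite combination of normal laws and includes $N(0,\sigma^{*2})$
with positive weight. That of $Q_k$ is zero if $\sigma_k\to\infty$ and purely
atomic if $\sigma_k\to0$, so neither happens. Distinct normal densities are
linearly independent. Hence $\sigma_k\to\sigma^*$ and some mean of $Q_k$ tends
to $0$. By separation, different $i$ need different means of $Q_k$.\cqd

Call $\psi$ {\it competitive} if $\psi\in\cN$ and $l_N(\psi)\ge l_N^*$. By
(\ref{hell}), its predictive densities $p^\psi=(p_t^\psi)$ eventually satisfy
$H_N(p^\psi)\le\Lambda^2$. Let $b=\Lambda^3$ in the unit root case and
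$b=\exp(\Lambda^5)$ otherwise. Let $\cN_s$ be the set of $\psi\in\cN$ for which
the Hausdorff distance between $\{\beta_1,\dots,\beta_m\}$ and $\cB$ is at most
$be^{-s}$.

\begin{lema}\label{slopes}
Eventually, for $m\le n^{c_0}$, every competitive $\psi$ belongs to
$\cN_{s_N}$.
\end{lema}

\pf Let $\Delta\le2\ell$ be the Hausdorff distance. In the stable case there is
nothing to prove, since $s_N\le\ell^3$. Suppose that
$\Delta|Y_{t-1}|\ge\Lambda^2$. Then one of the mixtures $p_t^\psi$, $p_t^*$ has
a component of weight at least $1/\Lambda$ whose mean is at least $\Lambda^2/2$
away from all the means of the other. The interval of radius $\Lambda^2/4$
around this mean has mass at least $1/(2\Lambda)$ under one mixture and at most
$e^{-\Lambda^2/32}$ under the other. Thus $h^2(p_t^\psi,p_t^*)\ge1/(4\Lambda)$,
and there are at most $4\Lambda^3$ such times $t\le N$.

In the unit root case, Lemma \ref{path}-(c) gives more than $4\Lambda^3$ times
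with $|Y_{t-1}|\ge M_N/8$. So $\Delta\le8\Lambda^2/M_N\le be^{-s_N}$. If
$\kappa>0$, then by (\ref{step}) and Lemma \ref{path}-(b) the time of the
maximum is preceded by at least $5\Lambda^3$ times at which
$|Y_t|\ge\exp(s_N-\Lambda^4)$. So
$\Delta\le\Lambda^2\exp(\Lambda^4-s_N)\le be^{-s_N}$.\cqd

\section{Penalized estimation of the number of states}
Let $\pen(N,m)\ge0$ tend to infinity with $m$. Since $L_N(m)\le N\log\log N$,
the penalized maximum likelihood estimator
$$\hat m(N)=\min\argmin_{m\ge1}\{-L_N(m)+\pen(N,m)\}$$
is well defined. We first exclude underestimation.

\begin{teor}\label{under}
If $\pen(N,m_0)=o(N)$, then $\liminf_{N\to\infty}\hat m(N)\ge m_0$ a.s.
\end{teor}

\pf By (A2), the set of $z$ at which two of the lines $\alpha_i^*+\beta_i^*z$
are less than $c$ apart has Lebesgue measure tending to $0$ with $c$. Also
$p_t^*\le1/\sigma^*$. For small $c$, the strong law for martingales shows that
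the means of $p_t^*$ are $c$ apart for at least $N/2$ times $t\le N$, once $N$
is large. Let $m<m_0$. By Lemma \ref{match} there is $c'>0$ with
$H_N(q)\ge c'N$ for all $q\in\cQ$. Now (\ref{hell}) and (\ref{net2}) give
$\limsup N^{-1}(L_N(m)-l_N^*)<0$, whereas $L_N(m_0)\ge l_N^*$.\cqd

The main step towards excluding overestimation is the next lemma. Once the
order of magnitude $s_N$ of the data is given, a model with $m$ states can be
replaced by a family of predictors whose size, for fixed $m$, is a power of
$\log N$.

\begin{lema}\label{key}
There are a constant $C_0$ and deterministic families $\cR(n,m,s)$,
$1\le s\le n^2$, each of at most $\Lambda^{C_0m^2}$ predictors, such that
eventually, for all $m\le n^{c_0}$,
$$\bar L_N(m)-l_N^*\le6+\max_{q\in\cR(n,m,s_N)}Z_N(q).$$
\end{lema}

\begin{prop}\label{upper}
There is a constant $C_1$ such that almost surely, for all large $N$ and all
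$m\ge1$,
$$L_N(m)-l_N^*\le\kappa\log N+C_1m^2\log(m\log N).$$
\end{prop}

\pf For $m>n^{c_0}$ this follows from (\ref{net3}). For $m\le n^{c_0}$ apply
(\ref{ville}), with $x=\kappa\ell+(C_0+5)m^2\log\Lambda$, to all members of the
families $\cR(n,m,s)$ with $s\le n^\kappa\ell^3$. The probability that one of
them reaches $x$ is at most $e\Lambda^{-2}$. This is summable over $m$ and over
$n=2^j$. The result follows from the Borel--Cantelli lemma, Lemma
\ref{path}-(a) and Lemma \ref{key}.\cqd

\begin{teor}\label{cons}
Let $\pen(N,m)=w(m)\log N$, where $w\ge0$,
$$w(m)-w(m_0)>\kappa\ \mbox{ for all }m>m_0,\qquad
\liminf_{m\to\infty}w(m)/m^2\ge1/2 .$$
Then almost surely $\hat m(N)=m_0$ for all large $N$.
\end{teor}

\pf By Theorem \ref{under}, it is enough to show that for large $N$
\begin{equation}\label{goal}
L_N(m)-l_N^*<(w(m)-w(m_0))\log N\quad\mbox{for all }m>m_0 .
\end{equation}
Choose $m_1$ with $w(m)-w(m_0)>1+m^2/4$ for $m>m_1$, and $c_1\in(0,1)$ with
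$c_1C_1\le1/8$. For $m_0<m\le m_1$, Proposition \ref{upper} bounds the left
side of (\ref{goal}) by $(\kappa+o(1))\log N$. For $m_1<m\le N^{c_1}$ it gives
the bound $(1+m^2/4)\log N$. For $m>N^{c_1}$, (\ref{net3}) gives the bound
$(\frac{1-c_1}2+o(1))m^2\log N$, uniformly in $m$. In each range (\ref{goal})
follows.\cqd

The model has $m^2+m+1$ free parameters, so BIC is the choice
$w(m)=(m^2+m+1)/2$. Its increments are $w(m+1)-w(m)=m+1\ge2>\kappa$. Therefore
{\it BIC is strongly consistent for every $\psi^*$ that satisfies (A1) and
(A2).}

Theorem \ref{cons} remains true if the likelihood is maximized over subsets of
$\Psi_{m,N}$, provided that the subset for $m_0$ contains $\psi^*$ for large
$N$. In the other direction, the proofs of (\ref{net2}), (\ref{net3}) and
Theorem \ref{under} do not use the lower bound on $a_{ij}$ in (\ref{sieve}). If
that bound is dropped, they still give strong consistency in all four cases for
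the heavier penalty $10m^3\log N$, since $10(m^3-m_0^3)\ge17m^2$ for $m>m_0$.

\section{The minimal penalty}
Let $k=\min_{\beta\in\cB}\#\{i:\beta_i^*=\beta\}$ be the smallest multiplicity
of a true slope. For example, $k=1$ if the slopes are distinct or if $m_0=1$.

\begin{teor}\label{lower}
For every $m>m_0$, almost surely,
$$\kappa\,\frac{m-m_0}{m-m_0+k-1}\ \le\
\limsup_{N\to\infty}\frac{L_N(m)-L_N(m_0)}{\log N}\ \le\ \kappa .$$
In particular, (\ref{main}) holds if $k=1$ or $\kappa=0$.
\end{teor}

\pf For large $N$, both $L_N(m)$ and $L_N(m_0)$ lie between $l_N^*$ and
$l_N^*+(\kappa+o(1))\log N$. This gives the upper bound and settles the case
$\kappa=0$.

Let $\kappa>0$, and allow the constants to depend on $m$. No true slope is
zero, and some state $i_+$ has $|\beta_{i_+}^*|>1$. Fix a state $i$ whose slope
$\beta$ has multiplicity $k$, and fix $\eta\in(0,\kappa/2)$. Put
$$J=k+m-m_0,\qquad T_0=\lceil\sqrt\ell\,\rceil,\qquad T=J(T_0+1),\qquad
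R=\Big(\frac{2(\kappa-\eta)\ell}{J-1}\Big)^{1/2}.$$

{\it Favourable times.} Call $\tau\in[n/2,n-T]$ favourable if
$1+|Y_\tau|>M_\tau$ and $\bar L_\tau(m_0)\le l_\tau^*+2\eta\ell$. This event
belongs to $\cF_\tau$. Call $s\le n^\kappa\ell^3$ bad if $Z_t(q)>3\eta\ell/2$
for some $t\le n$ and $q\in\cR(n,m_0,s)$. By (\ref{ville}), the expected number
of bad $s$ is at most $n^{\kappa-5\eta/4}$ for large $n$. So eventually there
are at most $n^{\kappa-\eta}$ of them.

By Lemma \ref{path}-(b), infinitely many $n$ satisfy
$s_n-s_{n/2}\ge n^{\kappa-\eta/3}$. For such $n$, and each multiple $a$ of
$\lceil\ell\rceil$ in $[s_{n/2},s_n)$, let $\tau_a\in[n/2,n)$ be the first time
at which $1+|Y_t|>e^a$. By (\ref{step}), $a-\log(C\ell)\le s_{\tau_a}\le a$,
so the numbers $s_{\tau_a}$ are distinct. For the same reason, the $\tau_a$ are
at least $\ell/\log(C\ell)-1>T$ apart. By Lemma \ref{key}, a time
$\tau_a\le n-T$ is favourable unless $s_{\tau_a}$ is bad. Thus, for infinitely
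many $n$, there are at least $V=\lceil n^{\kappa-\eta/2}\rceil$ favourable
times that are $T$ apart.

{\it Trials.} Start a trial at the first favourable time, and each later trial
at the first favourable time at least $T$ after the preceding start. For a
trial started at $\tau$, put $t_v=\tau+v(T_0+1)$, $1\le v\le J$. The trial
succeeds if, on $(\tau,\tau+T]$,
\begin{itemize}
\item $X_t=i$ at the times $t_v$, and $X_t=i_+$ at all other times;
\item $\varepsilon_{t_v}\in[R,R+1]$ for $v<J$, and $|\varepsilon_t|\le1$ at all
other times.
\end{itemize}
Given the past of $(X,Y)$, this has probability at least
$c^Te^{-(J-1)(R+1)^2/2}=n^{-\kappa+\eta-o(1)}$. The probability that $V$ trials
are started and all fail is at most $\exp(-n^{\eta/2-o(1)})$, which is
summable. Hence almost surely there is a successful trial for infinitely many
$n$. Consider one, and put $N=\tau+T$ and $z_v=Y_{t_v-1}$. Since
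$M_\tau\ge\exp(n^{1/3})$, the additive terms in (\ref{model}) are negligible
during the trial, and
\begin{equation}\label{lac}
|z_1|\ge e^{cT_0}M_\tau,\qquad|z_{v+1}|\ge e^{cT_0}|z_v|.
\end{equation}

{\it The fit with $m_0$ states.} Let $\psi$ have $m_0$ states and be
competitive at time $N$; $\psi^*$ is one such parameter. By (\ref{step}) and
Lemma \ref{path}-(b), at least $n^{1/3}$ times $t\le N$ satisfy
$n\le|Y_{t-1}|\le\exp(s_N-\ell^6)$. At one of them
$h^2(p_t^\psi,p_t^*)\le C\ell^2n^{-1/3}$. At that time the true means are
separated, by (A2), and $(\beta_j-\bar\beta_j)Y_{t-1}=o(1)$, by Lemma
\ref{slopes}. Since $|\alpha_j|\le\ell$, Lemma \ref{match} shows that after
relabelling, and uniformly in $\psi$,
$$\sigma=\sigma^*+o(1),\qquad\bar\beta_j=\beta_j^*,\qquad
\alpha_j=\alpha_j^*+o(1).$$

We claim that, for any states $j_1,\dots,j_J$,
\begin{equation}\label{cost}
\sum_{v=1}^J\rho_{t_v}(j_v)^2\ge(1-o(1))(J-k)\sigma^{*2}R^2 .
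\end{equation}
We may assume that all these residuals are $O(R)$. As
$\rho_{t_v}(j)=\sigma^*\varepsilon_{t_v}-(\beta_j-\beta)z_v+O(1)$, we then have
$|\beta_{j_v}-\beta|\le CR/|z_v|$. Only $k$ states have slopes close to
$\beta$. So for at least $J-k$ indices $v$, the state $j_v$ is used again at a
later index. For these indices $v<J$, and (\ref{lac}) gives
$(\beta_{j_v}-\beta)z_v=o(1)$. Hence $\rho_{t_v}(j_v)=\sigma^*R+O(1)$, which
proves (\ref{cost}).

The normal densities of $\psi$ are bounded by $C$, and $\tau$ is favourable.
Thus (\ref{cost}) and (\ref{net1}) give
\begin{equation}\label{small}
L_N(m_0)\le l_\tau^*+2\eta\ell-(J-k)R^2/2+o(\ell).
\end{equation}

{\it The fit with $m$ states.} Split the true state $i$ into $m-m_0+1$ copies.
The likelihood is unchanged, and there are now $J$ states $j_1,\dots,j_J$ with
slope $\beta$. In this model, the paths on $[1,\tau]$ that have a residual
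larger than $\ell^2$ in modulus carry at most half of $e^{l_\tau^*}$. Indeed,
replacing the state at such a time by the true one multiplies the weight of the
path by at least $e^{c\ell^4}$, and for each time this map is at most $m$ to
one.

Now add $\sigma^*\varepsilon_{t_v}/z_v$ to the slope of $j_v$, for each $v<J$,
and call the result $\psi\in\Psi_{m,N}$. Lemma \ref{path}-(b) with
$x=\lceil\ell\rceil$ gives $\sum_{t<\tau}|Y_t|\le C\ell^5M_\tau$. By
(\ref{lac}), the log-weight of each remaining path changes by at most
$C\ell^7Re^{-cT_0}=o(1)$. So $l_\tau(\psi)\ge l_\tau^*-1$. Continue each path
with the state $j_v$ at time $t_v$, and with a state of slope exactly
$\beta_{i_+}^*$ at the other times; $j_J$ serves if $\beta_{i_+}^*=\beta$. All
the new residuals are $O(1)$, so $L_N(m)\ge l_\tau^*-CT$. With (\ref{small}),
$$L_N(m)-L_N(m_0)\ge\Big(\frac{J-k}{J-1}(\kappa-\eta)-2\eta-o(1)\Big)\ell$$
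for infinitely many $N$. Let $\eta\to0$ along a sequence.\cqd

By Theorems \ref{under} and \ref{lower}, if $\pen(N,m_0)=o(N)$ and
$$\limsup_{N\to\infty}\frac{\pen(N,m_0+1)-\pen(N,m_0)}{\log N}<\frac\kappa k,$$
then almost surely $\hat m(N)>m_0$ infinitely often. In the critical and
explosive cases this rules out every penalty that is $o(\log N)$ for fixed $m$,
in particular those of order $\log\log N$. Suppose that $k=1$ and that $w\ge0$
is increasing with $\liminf w(m)/m^2\ge1/2$. Then the penalty $w(m)\log N$ is
strongly consistent if $w(m_0+1)-w(m_0)>\kappa$, and is not if
$w(m_0+1)-w(m_0)<\kappa$. We do not decide the case of equality, nor the exact
value of the upper limit in Theorem \ref{lower} when $\kappa>0$ and $k\ge2$.

\appendix
\section{Proof of Lemma \ref{path}}
Put $\Pi_t=\prod_{u=1}^t\beta_{X_u}^*$. We use the following standard bound,
which follows from the Poisson equation and Azuma's inequality. A sum of $T$
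consecutive values of a centred function of a finite irreducible chain exceeds
$x\sqrt T$ in modulus with probability at most $Ce^{-cx^2}$, whatever the
initial state. So eventually all such sums within $[0,n]$ are at most
$\ell\sqrt T$ in modulus.

a) The bound on the noise is the Gaussian tail bound. Iterating (\ref{model}),
$$\log M_N\le C\ell+\max_{0\le u\le t\le n}\sum_{v=u+1}^t\log|\beta_{X_v}^*|.$$
The maximum is $0$ in the unit root case. Otherwise it is at most
$\max_{T\le n}(\gamma T+\ell\sqrt T)$, which is $O(\ell^2)$, $O(\ell\sqrt n)$
or $O(n)$ according to the sign of $\gamma$. A zero slope is first replaced, in
this bound, by a number so small that $\gamma$ stays negative.

b) Start the process at any state, with $Y_0=z$. Given the regimes,
\begin{equation}\label{norm}
\frac{Y_T}{\Pi_T}=z+\sum_{u=1}^T
\frac{\alpha_{X_u}^*+\sigma^*\varepsilon_u}{\Pi_u}
\end{equation}
is normal. Its standard deviation is $v=\sigma^*(\sum_u\Pi_u^{-2})^{1/2}\ge c$,
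and its mean $a$ satisfies $|a-z|\le Cv\sqrt T$. The median of its modulus is
therefore at least $\max(|a|,v/2)\ge c(1+|z|)/\sqrt T$.

Take $T=\lceil Cx^{1/\kappa}\rceil$. Then $\PP(\log|\Pi_T|\ge2x)\ge c$, by the
law of large numbers in the explosive case and by the central limit theorem in
the critical case. The asymptotic variance in the latter is positive: otherwise
$\log|\beta_j^*|=g(j)-g(i)$ for some $g$ and all $i,j$, by (A1), and $i=j$
would give $|\beta_j^*|=1$ for all $j$. Hence, from any state,
$\log(1+|Y_t|)$ increases by more than $x\ge\ell$ in $T$ steps with probability
at least $c$.

Fix an integer $s\le n^2$. Suppose that $\log(1+|Y_t|)$ visits $[s-x,s]$ more
than $T\lceil\ell^2\rceil$ times before it first exceeds $s$. Then
$\lceil\ell^2\rceil$ successive attempts of length $T$ have failed, which has
probability at most $(1-c)^{\ell^2}$. A union bound over $s$ and $x$ proves the
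bound on the number of visits. For $x=\max(s_N,\lceil\ell\rceil)$ all $N$ times
are counted, and this gives $s_N\ge n^\kappa\ell^{-4}$.

c) Here $\Pi_t=\pm1$, and
$W_t=\Pi_tY_t=y_0+\sum_{u\le t}\Pi_u(\alpha_{X_u}^*+\sigma^*\varepsilon_u)$.
If all slopes equal $1$, the drift of $W$ is $\bar\alpha=\sum_i\mu_i\alpha_i^*$.
Otherwise $(X_t,\Pi_t)$ is irreducible, its invariant law is symmetric in the
sign, and the drift is $\bar\alpha=0$. Eventually
$|W_t-W_u-\bar\alpha(t-u)|\le C\ell\sqrt{t-u}$ for all $u<t\le n$. In
particular $M_N\ge cn$ if $\bar\alpha\ne0$. Given the regimes, $Y_{n/4}$ is
normal with variance $\sigma^{*2}n/4$. So
$\PP(|Y_{n/4}|\le\sqrt n/\ell^2)\le C\ell^{-2}$, which is summable over
$n=2^j$. Thus eventually $M_N\ge\sqrt n/\ell^2$, and
\begin{equation}\label{hold}
|W_t-W_u|\le C\ell^3M_N\sqrt{(t-u)/n},\qquad u<t\le n.
\end{equation}

If all slopes equal $1$, let $I_N$ be the convex hull of $Y_0,\dots,Y_{N-1}$.
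Otherwise let $I_N=[1-M_N,M_N-1]$. Let $z$ be the midpoint of the given
subinterval. By (\ref{hold}), some $W_u$ with $u<N$ is within $\vartheta M_N/4$
of $z$ in the first case, and of $z$ or $-z$ in the second. Moreover, $W$ stays
within $\vartheta M_N/4$ of $W_u$ during a block of
$\lfloor\vartheta^2n\ell^{-7}\rfloor$ consecutive times in $[0,N)$. This
settles the first case. In the second, (A1) implies that eventually $\Pi_t$
changes sign in every block of $\lceil\ell^2\rceil$ times in $[0,n]$. Each sign
then occurs at least $\vartheta^2n\ell^{-10}$ times in our block.\cqd

\section{Proof of Lemma \ref{key}}
Fix $n$, $m\le n^{c_0}$ and $s\le n^2$, and put $r=\lceil\Lambda^3\rceil$ and
$\zeta=\Lambda^{-20}$. All objects are constructed for each $s$, and all
probability bounds are applied to all $s$ at once. Assertions about the
observed trajectory refer to $s=s_N$ and hold eventually.

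\subsection{Predictors that are analytic in the parameter}
On $\cN_s$, each $\log\lambda_s(\beta_j)$ ranges over an interval of length
$\log(1+b)\le2\Lambda^5$. So $\cN_s$ splits into at most $\Lambda^{Cm^2}$
nonempty $(s,\zeta)$-cells $\Gamma$. In each of them choose a centre
$\psi^\circ$, and use the coordinates $u\in\mathbb R^d$, $d=m^2+2m+1$, given by
$$a_{ij}=a_{ij}^\circ e^{u_{ij}},\quad\alpha_j=\alpha_j^\circ+u_j',\quad
\beta_j=\beta_j^\circ+\lambda_s(\beta_j^\circ)u_j'',\quad
\sigma=\sigma^\circ e^{u_0}.$$
Then $\Gamma\subset\{|u|_\infty\le\zeta\}$. Define modified densities by
$$e_j(z,y)=\begin{cases}
\varphi_\sigma(y-\alpha_j-\beta_jz)&\mbox{if }
\lambda_s(\beta_j^\circ)|z|\le\Lambda^4\mbox{ and }
|y-\alpha_j^\circ-\beta_j^\circ z|\le\Lambda^4,\\
\varphi_{\sigma^\circ}(y-\alpha_j^\circ-\beta_j^\circ z)&\mbox{otherwise.}
\end{cases}$$
With $x_0=1$ and $G_0=1$, put
$$G_t(y_{0:t})=\sum_{x_{1:t}}\prod_{v=1}^ta_{x_{v-1}x_v}e_{x_v}(y_{v-1},y_v),
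\qquad F_\psi(y_{0:t})=\log\frac{G_t}{G_{t-1}}\quad(1\le t\le r).$$
For complex $u$ with $|u|_\infty\le2\zeta$, the logarithm of each factor
differs from its value at the centre by at most
$C\zeta\Lambda^8\ell^2\le C\Lambda^{-10}$. At the centre all terms are
positive. Hence, for $t\le r$, the ratio of $G_t$ to its value at the centre is
$1+O(\Lambda^{-7})$. Consequently, for all arguments $y_{0:t}$,
\begin{equation}\label{hol}
u\mapsto F_\psi-F_{\psi^\circ}\ \mbox{ is holomorphic and bounded by }
C\Lambda^{-7}\mbox{ on }|u|_\infty\le2\zeta .
\end{equation}

For $\psi\in\Gamma$ set $q_t^\psi(y)=\exp F_\psi(Y_{(t-r)_+:t-1},y)$. This is a
convex combination of the $e_j(Y_{t-1},y)$. By the Gaussian tail bound its
integral is within $n^{-2}$ of $1$, so $q^\psi$ is a predictor. The weights of
the combination are updated by a positive diagonal matrix, which preserves the
projective distance, and then by $A$. By Proposition \ref{known}-(iii), using
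the whole past in place of the last $r$ steps changes $\log q_t^\psi$ by at
most $2(1-1/\Lambda)^{r-1}\log\Lambda\le n^{-2}$. Define $F^*$ in the same way
from $\psi^*$, with unmodified densities. Then also
$|F^*(Y_{t-r:t-1},y)-\log p_t^*(y)|\le n^{-2}$ for $t\ge r$.

We claim that every competitive $\psi\in\Gamma$ satisfies
\begin{equation}\label{comp}
0\le l_N(\psi)-l_N^*\le Z_N(q^\psi)+1,\qquad H_N(q^\psi)\le2\Lambda^2 .
\end{equation}
By (\ref{res}), no density is modified along a path whose residuals are all at
most $\Lambda^4/4$ in modulus. For the other paths, consider the law obtained
from $\psi$ by drawing $Y_t$ from $p_t^*$, whatever the state, at one given
time $t$. Applying (\ref{hell}) to these $n|\cN|$ laws shows that their
likelihoods are at most $\exp(l_N^*+\Lambda^2)$. By (\ref{step}), the paths
with $|\rho_t(x_t)|>\Lambda^4/4$ therefore contribute at most
$$\ell\exp(-\Lambda^6/32+\ell^2+l_N^*+\Lambda^2)\le n^{-2}e^{l_N(\psi)}$$
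to $e^{l_N(\psi)}$. Summing over $t$ gives
$(1-1/n)e^{l_N(\psi)}\le G_N(Y_{0:N})$. This proves the first part of
(\ref{comp}), and the second follows from (\ref{hell}).

\subsection{Comparison with a deterministic measure}
For $\psi,\psi'$ in one cell, let
$\omega=\omega(\psi,\psi')=\max\{1/n,\sup|F_\psi-F_{\psi'}|\}$, where the
supremum is over all arguments $y_{0:t}$, $t\le r$. The {\it test functions}
are the following maps from $\mathbb R^{r+1}$ to $[0,1]$:
$$f_\psi=\min\{1,(F_\psi-F^*)^2\},\qquad
f_{\psi\psi'}=(F_\psi-F_{\psi'})^2/\omega^2 .$$
There are at most $n^{Cm^2}$ of them. For a test function $f$ put
$$U_N(f)=\sum_{t=r}^N\EE[f(Y_{t-r:t})\mid\cF_{t-1}],\qquad
g_f(z)=\EE[f(Y_{0:r})\mid X_0=1,\,Y_0=z].$$
Write $x\asymp y$ if $x\le\Lambda^C(y+1)$ and $y\le\Lambda^C(x+1)$.

\begin{lema}\label{measure}
For each $(n,m,s)$ there is a deterministic list of at most $\Lambda^C$
measures on $\mathbb R$, each of mass at most $3n$, with the following
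property. Eventually, some measure $\nu$ in the list for $s=s_N$ satisfies
$U_N(f)\asymp\int g_f\,d\nu$ for all test functions $f$.
\end{lema}

\pf {\it Concentration.} Let $\xi_t\in[0,1]$ be adapted to a filtration
$(\mathcal G_t)$, and let $\bar\xi_t=\EE[\xi_t\mid\mathcal G_{t-a}]$ for a lag
$1\le a\le\Lambda^C$. Along each residue class modulo $a$, both
$\exp\sum(\xi_t-2\bar\xi_t)$ and $\exp\sum(\bar\xi_t/2-\xi_t)$ are
supermartingales. Outside an event of probability $2ae^{-\Lambda^2}$, all
partial sums therefore satisfy
\begin{equation}\label{conc}
\textstyle\sum\xi_t\le2\sum\bar\xi_t+a\Lambda^2,\qquad
\sum\bar\xi_t\le2\sum\xi_t+2a\Lambda^2 .
\end{equation}
We may use this for $n^{Cm^2}$ sequences at once. By (A1), the ratio of
$\EE[f(Y_{t-r:t})\mid\cF_{t-r}]$ to $g_f(Y_{t-r})$ lies in
$[\delta,1/\delta]$, unless both vanish. Hence
$$U_N(f)\asymp\sum_{t<N}g_f(Y_t).$$
Put $(z_-,z_+)=(\Lambda^7,e^s)$ in the unit root case, and
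$(z_-,z_+)=(e^{\Lambda^4},e^{s-\Lambda^6})$ otherwise. We split the last sum
between the inner zone $|z|<z_-$ and the outer zone $z_-\le|z|\le z_+$. By
Lemma \ref{path}, at most $\Lambda^C$ terms belong to neither zone, and in the
stable case all terms are inner.

\medskip{\it The inner zone.} We first show that, from any inner state and with
probability at least $\Lambda^{-C}$, within $T=\lceil\Lambda^C\rceil$ steps the
process either enters a fixed interval $[-C,C]$ or leaves the zone for good.
\begin{itemize}
\item Stable and critical cases. Let $\tau$ be the first time with
$|\Pi_\tau|\le1/z_-$. By the law of large numbers or the central limit theorem,
$\tau\le\Lambda^8$ with probability at least $c$. All products
$|\beta^*_{X_{u+1}}\cdots\beta^*_{X_\tau}|$ are at most $1$, so
$\EE[|Y_\tau|\mid X]\le1+C\tau$. With probability at least $\Lambda^{-C}$, the
next $\lceil C\log\Lambda\rceil$ steps are spent in a state with
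$|\beta_i^*|<1$. After them $\EE[|Y_t|\mid X]\le C$, and Markov's inequality
applies.
\item Unit root case with $\bar\alpha=0$. At $t=\lceil z_-^2\rceil$, and given
$X$, the variable $Y_t$ is normal with standard deviation of order $z_-$. Its
mean is $O(z_-)$ with probability at least $1/2$. So
$\PP(|Y_t|\le1)\ge c/z_-$.
\item Unit root case with $\bar\alpha\ne0$. By the strong law, with probability
at least $1/2$ we have $|Y_t|\ge z_-$ for all $t\ge\Lambda^8$.
\item Explosive case. The series (\ref{norm}) converges. Because of the term
$\varepsilon_1$, its sum has a density bounded uniformly in $z$, and so has
modulus at least $2c$ with probability at least $3/4$. With probability at
least $3/4$, for all $t\ge\Lambda^5$ the remainder is at most $c$ in modulus
and $|\Pi_t|\ge e^{\gamma t/2}$. On both events $|Y_t|\ge z_-$ for these $t$.
\end{itemize}
Let $\chi$ be the uniform law on $\{1\}\times[0,1]$. From $|Y_t|\le C$, the law
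of $(X_{t+1},Y_{t+1})$ dominates $c\chi$. Let $P$ be the kernel of the chain
formed by the successive visits of $(X,Y)$ to the inner zone, with an
independent restart from $\chi$ whenever there is no further visit. We have
shown that $Q=(T+1)^{-1}\sum_{a=1}^{T+1}P^a\ge\Lambda^{-C}\chi$.

By Doeblin's theorem there is $j\le\Lambda^C$ such that $Q^j$, from any
starting point, is within $n^{-2}$ in total variation of one fixed law. Let
$\nu_0$ be the $Y$-marginal of that law. The kernel $Q^j$ is a convex
combination of powers $P^a$ with $a\le\Lambda^C$. Apply (\ref{conc}) to $g_f$
along the chain of visits, with each of these lags, and average. The inner part
of the sum is then $\asymp V\int g_f\,d\nu_0$, where $V$ is the number of inner
terms rounded down to an element of $\{0,1,2,4,\dots,n\}$. This finishes the
stable case.

\medskip{\it The outer zone.} In the definition of $g_f(z)$, fix $X_{1:r}$ and
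noises with $\max_t|\varepsilon_t|\le\ell$; the other noises have probability
at most $n^{-10}$. Then $Y_t=Y_t(z)$ is affine in $z$. In the unit root case
$Y_t=\pm z+O(r\ell)$. If $\kappa>0$ and $z$ is outer, then
$e^{-Cr}\le|Y_t/z|\le e^{Cr}$. So, for outer $z$ and $t\le r$, we have
$|Y_t|\ge\Lambda^6$ and, throughout the cell,
\begin{equation}\label{out}
\lambda_s(\beta_j)|Y_t|\le C\Lambda^3\ \mbox{ (unit root)},\qquad
\lambda_s(\beta_j)|Y_t|\le e^{-\Lambda^6/2}\ \ (\kappa>0).
\end{equation}
Call $j$ suitable at time $t$ if $\bar\beta_j=\beta^*_{X_t}$. Suitable states
exist, by the definition of $\cN_s$. Their residuals are
\begin{equation}\label{suit}
\alpha^*_{X_t}+\sigma^*\varepsilon_t-\alpha_j
-(\beta_j-\bar\beta_j)Y_{t-1}(z)=O(\Lambda^3),
\end{equation}
so their densities are unmodified and at least $e^{-C\Lambda^8}$. The density
of any other state, modified or not, is at most $e^{-c\Lambda^{10}}$. Changing
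one state of a path alters its transition factors by a ratio of at most
$\Lambda^2$. Therefore, keeping only the paths of suitable states in $G_r$ and
$G_{r-1}$ changes $F_\psi$ by at most $n^{-10}$. Call the result
$\hat F_\psi(z)$. It is defined for all real $z$ by using the normal densities
of the residuals (\ref{suit}). The same construction gives $\hat F^*$.

Let $\kappa>0$. By (\ref{out}) and (\ref{suit}), $\hat F_\psi$ varies by at
most $n^{-10}$ over the outer zone, and $\hat F^*$ is constant. So
$|g_f(z)-g_f(z_-)|\le n^{-2}$ there. The measures $V\nu_0+V'\delta_{z_-}$, with
$V,V'\in\{0,1,2,4,\dots,n\}$, form the required list.

In the unit root case, let $z$ be complex, with $|\Re z|<2e^s$ and
$|\Im z|<e^s\Lambda^{-15}$. The residuals (\ref{suit}) have real part
$O(\Lambda^3)$ and imaginary part $O(\Lambda^{-12})$. The weight of each
suitable path therefore has argument
$O(r\ell^2\Lambda^{-9})=O(\Lambda^{-4})$. Thus $\hat F_\psi$ and $\hat F^*$ are
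holomorphic in $z$ and bounded by $\Lambda^C$. Take the expectation of
$(\hat F_\psi-\hat F_{\psi'})^2/\omega^2$, or of $(\hat F_\psi-\hat F^*)^2$, on
the event $\max_t|\varepsilon_t|\le\ell$. This function of $z$ is holomorphic
and bounded by $n^3$. By Proposition \ref{known}-(v), it is within $n^{-3}$ on
$[-e^s,e^s]$ of a polynomial $P_f$ of degree at most
$\lceil\Lambda^{17}\rceil$. Hence, on the outer zone,
$$\Lambda^{-C}|P_f|-1/n\le g_f\le|P_f|+1/n ,$$
where the factor $\Lambda^{-C}$ accounts for the truncation in $f_\psi$.

Let $S_f=\sup_{I_N}|P_f|$, and let $I'$ be the largest subinterval of $I_N$
with endpoints in $e^s\Lambda^{-40}\mathbb Z$. By Markov's inequality for
polynomials, $|P_f|\ge S_f/2$ on a subinterval of $I_N$ of length
$e^s\Lambda^{-35}$. Since $e^s\ge\sqrt n/\ell^2$, this subinterval contains one
of length $e^s\Lambda^{-36}$ that lies in $I'$ and in the outer zone. Lemma
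\ref{path}-(c) now gives
$$\sum_{t<N,\ |Y_t|\ge z_-}g_f(Y_t)\ \asymp\ nS_f\ \asymp\
ne^{-s}\int_{I'\setminus(-z_-,z_-)}g_f(z)\,dz .$$
The interval $I'\subset[-e^s,e^s]$ does not depend on $f$, and it has at most
$\Lambda^C$ possible values. Adding $V\nu_0$ to the measures on the right gives
the list.\cqd

\subsection{Covering}
Fix a cell $\Gamma$ and a measure $\nu$ of the list, and put
$\|F\|^2=\int\EE[F(Y_{0:r})^2\mid X_0=1,Y_0=z]\,\nu(dz)$. Since
$\min(1,|\log x|)\le C|\sqrt x-1|$, (\ref{comp}) gives
$U_N(f_\psi)\le C\Lambda^2$ for competitive $\psi$. So, if $\nu$ is the measure
supplied by Lemma \ref{measure}, all competitive members of $\Gamma$ belong to
the deterministic set
$$\Gamma_\nu=\Big\{\psi\in\Gamma:\ \int g_{f_\psi}\,d\nu\le\Lambda^{2C_2}\Big\},$$
for a suitable constant $C_2$. By (\ref{hol}), $|F_\psi-F_{\psi'}|\le1$, and
hence $|F_\psi-F_{\psi'}|\le f_\psi^{1/2}+f_{\psi'}^{1/2}$. Thus
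$\|F_\psi-F_{\psi'}\|\le B:=2\Lambda^{C_2}$ on $\Gamma_\nu$.

Let $\epsilon=\Lambda^{-C_3}$, where $C_3$ is fixed in the next subsection. We
claim that $\Gamma_\nu$ splits into at most $\Lambda^{Cm^2}$ classes, on each
of which
\begin{equation}\label{class}
\|F_\psi-F_{\psi'}\|\le\epsilon,\qquad\omega(\psi,\psi')\le\epsilon .
\end{equation}
Take a maximal subset of $\Gamma_\nu$ that is $\epsilon/2$-separated for
$\|\cdot\|$, with coordinates $u_1,\dots,u_J$. Let $\Phi(u)$ be the Taylor
polynomial in $u$ of $F_\psi-F_{\psi^\circ}$, of total degree
$D=\lceil10\ell\rceil$. By (\ref{hol}) and Cauchy's estimates on the complex
line through $u$, its uniform error on $\Gamma$ is at most $2^{-D}\le n^{-6}$.
The points $\Phi(u_i)$ are therefore $\epsilon/3$-separated and within $2B$ of
$\Phi(u_1)$. So the vectors $v(u_i)$, where $v(u)=(\Phi(u)-\Phi(u_1),B)$, make
angles of at least $c\epsilon/B$ with each other.

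Let $\Xi$ be a standard Gaussian vector in their span. For $i\ne j$, the signs
of $\langle\Xi,v(u_i)\rangle$ and $\langle\Xi,v(u_j)\rangle$ differ with
probability equal to the angle divided by $\pi$. By a union bound over pairs,
there exist $S=d+\lceil C(B/\epsilon)\log J\rceil$ vectors that give the $J$
points distinct sign vectors in $\{-1,1\}^S$. Each map
$u\mapsto\langle\Xi,v(u)\rangle$ is a real polynomial of degree at most $D$.
Proposition \ref{known}-(iv) yields
$$J^{1/d}\le CD(B/\epsilon)(1+\log J^{1/d}),\qquad\mbox{so that}\qquad
J\le(CDB/\epsilon)^{2d}\le\Lambda^{Cm^2}.$$
Assigning each parameter to a nearest point of the subset gives the first
inequality in (\ref{class}). For the second, intersect these classes with cubes
of side $\zeta\epsilon/d$ in the coordinates $u$. At most $(2d/\epsilon+1)^d$
cubes are needed. By (\ref{hol}), the partial derivatives of $F_\psi$ in $u$
are at most $1/\zeta$ on $|u|_\infty\le\zeta$. This proves the claim.

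Let $\cR(n,m,s)$ consist of $p^*$ and of one predictor $q^{\psi'}$ from each
class, for all $\Gamma$ and all $\nu$. It is deterministic and has at most
$\Lambda^{C_0m^2}$ members.

\subsection{Comparison within a class}
For $\psi,\psi'$ in one cell, write $p=q_t^\psi$, $p'=q_t^{\psi'}$,
$\bar p=(p+p')/2$, $\phi=(p-p')/(p+p')$ and $V_t=\int\bar p\phi^2$. We magnify
the difference between $p$ and $p'$ by setting
$$q_t=\frac{\bar p\,(1+\Lambda^2\phi+\Lambda^4\phi^2)}{1+\Lambda^4V_t}.$$
This function is positive. Since $|\int\bar p\phi|\le n^{-2}$, its integral is
at most $1+1/n$, so $q$ is a predictor. There are at most $n^{Cm^2}$ such
predictors, and (\ref{hell}) applies to them.

By (\ref{hol}), $x=\Lambda^2\phi$ is uniformly $O(\Lambda^{-5})$. Hence
$$\frac{\Lambda^2}2\log\frac p{p'}\le x+\Lambda^2|\phi|^3\le x+\frac{x^2}4
\le\log(1+x+x^2).$$
As $\bar p\ge\sqrt{pp'}$, we obtain
$q_t\ge p\,(p/p')^{(\Lambda^2-1)/2}e^{-\Lambda^4V_t}$. Then (\ref{hell}) gives
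\begin{equation}\label{amp}
Z_N(q^\psi)+\frac{\Lambda^2-1}2\big(Z_N(q^\psi)-Z_N(q^{\psi'})\big)
\le\Lambda^2+\Lambda^4\sum_{t\le N}V_t .
\end{equation}

Now let $\psi$ be competitive. By Lemma \ref{slopes} it lies in a cell $\Gamma$
for $s=s_N$, and hence in $\Gamma_\nu$ for the measure $\nu$ of Lemma
\ref{measure}. Let $\psi'$ be the representative of its class. From
$\bar p\le2p$, $|\phi|\le\frac12|\log(p/p')|$ and
$p\le2p_t^*+2(\sqrt p-\sqrt{p_t^*})^2$ we get
$$V_t\le2\int p_t^*\log^2(p/p')+2\omega^2h^2(p,p_t^*).$$
By (\ref{comp}), Lemma \ref{measure} and (\ref{class}),
$$\sum_{t\le N}V_t\le2\omega^2\big(U_N(f_{\psi\psi'})+r+2\Lambda^2\big)
\le\Lambda^C\big(\|F_\psi-F_{\psi'}\|^2+\omega^2\big)\le2\Lambda^C\epsilon^2 .$$
Here $C$ does not depend on $C_3$, so we can fix $C_3$ to make the right side
at most $\Lambda^{-4}$. Since $Z_N(q^\psi)\ge-1$, (\ref{amp}) gives
$Z_N(q^\psi)\le Z_N(q^{\psi'})+3$. By (\ref{comp}),
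$l_N(\psi)-l_N^*\le Z_N(q^{\psi'})+4$. The members of $\cN$ that are not
competitive satisfy $l_N(\psi)-l_N^*<0=Z_N(p^*)$. Lemma \ref{key} now follows
from (\ref{net1}).\cqd

\end{document}
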